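# Numerical Rank and Universal Function Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the compact sets $E\subset\mathbb R^d$ from which a function can be extended without knowledge of its smoothness. By this we mean that one linear operator extends the traces of all the Besov spaces $B^\alpha_{p,p}$, $1\le p\le\infty$, $\alpha>d/p$, with no loss of smoothness. These spaces include the Hölder–Zygmund classes and the Sobolev spaces $H^\alpha$, $\alpha>d/2$. The criterion concerns the numerical rank of the Gaussian kernel on the part of $E$ in a small ball, at a precision that is a power of the ratio between the radius and the kernel width. The operator exists if and only if this rank does not grow when the ball shrinks, up to an arbitrarily small change of the power.

Whenever the operator exists, a version of the multiscale scheme of Bermanis, Averbuch and Coifman has the same property up to any prescribed order. This version uses rank-revealing sampling, a small fixed precision, and a scale ratio tied to that precision. The results hold uniformly over families of sets, and so apply to finite datasets of unbounded size.

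**Keywords:** Gaussian kernel, numerical rank, multiscale, subsampling, Whitney extension, universal extension operator.

## 1 Introduction

An out-of-sample extension receives the values of a function $f$ on a dataset $E\subset\mathbb R^d$ and returns a function on $\mathbb R^d$. The multiscale extension (MSE) of Bermanis, Averbuch and Coifman [3] does this with the Gaussians

$$g_h(x,y)\triangleq\exp(-|x-y|^2/h^2),\tag{1.1}$$

whose length parameter is $\epsilon=h^2$. For a decreasing sequence of widths, it selects numerically independent Gaussians, fits the current residual with them, and passes the new residual to the next width. The paper [3] also bounds the numerical rank of the kernel matrices. It closes by asking whether the extension inherits the smoothness of $f$, and how the analysis carries over to manifolds.

MSE is never told how smooth $f$ is. A positive answer would therefore make it a *universal* extension operator, that is, a single operator that is optimal up to constants for many smoothness classes.

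Some datasets admit no such method. Let $E=\{0,t\}\subset\mathbb R$ with $t$ small, and let $f(x)=x$. The best $C^{1/2}$ extension has norm about $t^{1/2}$, and the best $C^{3/2}$ extension has norm about $1$. A function $F$ that satisfied both bounds would have $|F'|\le Ct^{1/4}$, although $F'=1$ somewhere in $(0,t)$.

Two questions arise. On which sets is universal extension possible? Does MSE achieve it on all of them? We show that the numerical rank answers the first question, and that the second has a positive answer for suitable parameters.

**Definition 1.1.** For a compact set $Y$, the *numerical rank* $R_\delta(Y,h)$ is the largest $l$ for which there are $y_1,\dots,y_l\in Y$ such that all eigenvalues of the matrix $(g_h(y_i,y_j))$ are at least $\delta$. For $x\in E$, $a>0$ and the closed ball $B(x,r)$, put

$$N_a(x,r,h)\triangleq R_{(r/h)^a}\big(E\cap B(x,r),\,h\big).$$

This variant of the numerical rank of [3] counts numerically independent Gaussians. It is not affected by repeated data points.

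Fix a Schwartz function $\psi$ with $\hat\psi=1$ for $|\xi|\le1$ and $\hat\psi=0$ for $|\xi|\ge2$. Let $S_h$ be the convolution with $h^{-d}\psi(\cdot/h)$. Let $\Delta_0=S_1$ and $\Delta_j=S_{2^{-j}}-S_{2^{1-j}}$ for $j\ge1$. The Besov space $B^\alpha_p=B^\alpha_{p,p}$ and its trace space on $E$ have the norms

$$\|F\|_{\alpha,p}\triangleq\big\|(2^{j\alpha}\|\Delta_jF\|_{L^p})_{j\ge0}\big\|_{\ell^p},\qquad \|f\|_{\alpha,p,E}\triangleq\inf\{\|F\|_{\alpha,p}:F|_E=f\}.$$

We call $(\alpha,p)$ *admissible* if $1\le p\le\infty$ and $\alpha>d/p$, so that point values are defined. The space $B^\alpha_2$ is $H^\alpha$. The space $B^\alpha_\infty$ is the Hölder class for non-integer $\alpha$ and the Zygmund class for integer $\alpha$ [22].

**Theorem 1.2.** *Let $\mathcal E$ be a family of nonempty compact subsets of $\mathbb R^d$. The following statements are equivalent. In each of them the constants are the same for all $E\in\mathcal E$.*

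**(i) Rank condition.** *For all $0<a<b$ there is $\theta\in(0,1)$ such that*

$$N_a(x,r',h)\le N_b(x,r,h)\qquad\text{whenever } x\in E,\ \ 0<r'\le r\le\theta h,\ \ h\le1.\tag{1.2}$$

**(ii) Two orders at once.** *For every integer $n\ge1$ there is $C$ such that each $f$ with $\|f\|_{n+1/2,\infty,E}<\infty$ has an extension $F$ with $\|F\|_{\alpha,\infty}\le C\|f\|_{\alpha,\infty,E}$ for both $\alpha=\frac12$ and $\alpha=n+\frac12$. Linear dependence on $f$ is not required.*

**(iii) The multiscale scheme.** *For every integer $m\ge1$ and every sufficiently small $\delta$, Algorithm 2 with interpolation at each scale returns an extension $F$ of $f$ with $\|F\|_{\alpha,p}\le C_{\alpha,p,m,\delta}\|f\|_{\alpha,p,E}$, for all admissible $(\alpha,p)$ with $\alpha\le m$.*

**(iv) A universal operator.** *There are linear extension operators $T_E$ with $\|T_Ef\|_{\alpha,p}\le C_{\alpha,p}\|f\|_{\alpha,p,E}$ for all admissible $(\alpha,p)$.*

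*When these statements hold, (iii) also holds with least squares in place of interpolation, with respect to any uniformly doubling measures on the sets $E$.*

Thus, if any method, linear or not, can adapt to unknown smoothness on the data, then the multiscale scheme can. The rank condition holds for closures of Lipschitz domains, compact smooth manifolds, many fractals, and quasi-uniform finite samples of all of these. It fails at outward cusps and for families with increasingly tight isolated clusters.

Algorithm 2 differs from the implementation in [3] in two respects. Its interpolative decomposition is computed by a deterministic exchange rule. Its length parameters are $\epsilon_s=\delta^{s/(2m)}$, with $\delta$ small. We make no claim for the values $\delta=0.1$ and $\epsilon_{s+1}=\epsilon_s/2$ used there. Our constants are not explicit, and they depend on $d$.

Section 2 discusses earlier results. Section 3 shows that the rank condition is equivalent to a lifting property of functions that are small on the data. Section 4 analyzes the scheme and completes the proof of Theorem 1.2. Section 5 contains examples.

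## 2 Related works

For one fixed space, linear extension operators from arbitrary sets were constructed by Fefferman [7] for $C^{m,1}$, and by Fefferman, Israel and Luli [8] for Sobolev spaces with $p>d$. These operators depend on the order of smoothness. Operators that do not depend on it were found by Stein [19] and Rychkov [18] for Lipschitz domains, and by Rogers [17] for locally uniform domains.

The closest result is due to Frerick, Jordá and Wengenroth [11]. They treat Whitney jets, for which all derivatives are prescribed on $E$. They prove that one operator extends jets without loss in every $C^n$ if and only if $E$ is uniformly far from hyperplanes at all points and scales. This is the local Markov condition of [15]. It excludes finite sets and manifolds of positive codimension, which are the main cases when only values are given.

For values, $C^\infty$ extension with a possible loss of derivatives was studied for particular sets by Fefferman and Ricci [9]. Necessary conditions and sufficient conditions on the line are given in [12]. We know of no earlier characterization of universal extension of values from general compact sets.

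Multiscale residual interpolation goes back to Floater and Iske [10]. Wendland [23] proved its convergence on domains for compactly supported kernels of finite smoothness, and greedy variants are studied in [1]. For Gaussians, Hubbert and Levesley [14] analyzed quasi-interpolation on periodic grids. Leeb [16] proved stability bounds for Laplacian pyramids. His bounds grow as the separation of the data decreases.

Several of our tools are borrowed. The lifting property is a scale-invariant form of the property (DN), which Tidten [21] used for jets. The relation between wide Gaussians and polynomials is the flat limit, see [2]. Diagrams of initial exponents were applied to extension problems by Bierstone and Milman [4]. The sampling rule follows the strong rank-revealing Cholesky factorization [13]. The decay estimates use the conjugation argument of Combes and Thomas [5], and the treatment of least squares follows the idea of [6].

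## 3 Numerical rank and functions that are small on the data

For a function with bounded continuous derivatives up to order $n$, put

$$\|u\|_{C^n_h}\triangleq\max_{|\gamma|\le n}h^{|\gamma|}\sup|\partial^\gamma u|.$$

**Definition 3.1.** The family $\mathcal E$ has the *lifting property* if for every integer $n\ge1$ and every $\eta\in(0,1)$ there are $M\ge n$ and $C$ such that the following holds. Let $E\in\mathcal E$ and $h,\tau\in(0,1]$. If $\|u\|_{C^M_h}\le1$ and $|u|\le\tau$ on $E$, then there is $v$ with

$$v=u\ \text{ on }E,\qquad\|v\|_{C^n_h}\le C\tau^{1-\eta}.$$

In this section we prove that this property is equivalent to (i) and follows from (ii).

### 3.1 Numerical rank and subspaces

Let $\mathcal H_h$ be the reproducing kernel Hilbert space of $g_h$, with norm $\|\cdot\|$. For $h=1$ we have $\|u\|^2=c_d\int|\hat u|^2e^{|\xi|^2/4}d\xi$. In particular, $\|u\|_{C^n_h}\le C_n\|u\|$. The functions

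$$\sqrt{2^{|\gamma|}/\gamma!}\;(y/h)^\gamma e^{-|y|^2/h^2},\qquad\gamma\in\mathbb N_0^d,\tag{3.1}$$

form an orthonormal basis [20].

For a polynomial $P=\sum c_\gamma y^\gamma$ put $|P|_r\triangleq\max_\gamma|c_\gamma|r^{|\gamma|}$. For polynomials of bounded degree, $\|Pe^{-|y|^2/h^2}\|$ is comparable to $|P|_h$. If the expansion of $u$ contains only terms with $|\gamma|>j$, then the Cauchy–Schwarz inequality gives

$$|u(y)|\le C_j(|y|/h)^{j+1}\|u\|.\tag{3.2}$$

**Lemma 3.2.** *Let $Y$ be compact.*

1. *If $R_\delta(Y,h)\le l$, then there is a closed subspace $V\subset\mathcal H_h$ of codimension at most $l$ on which $\sup_Y|u|\le\sqrt{(l+1)\delta}\,\|u\|$.*
2. *If $\sup_Y|u|\le\sigma\|u\|$ on a closed subspace $V$ of codimension at most $l$, and $(l+1)\sigma^2<\delta$, then $R_\delta(Y,h)\le l$.*

*Proof.* 1. If $\#Y\le l$, take the functions that vanish on $Y$. Otherwise, choose $l+1$ points of $Y$ whose kernel matrix $G$ has maximal determinant. The smallest eigenvalue of $G$ is less than $\delta$, so some diagonal entry of $G^{-1}$ exceeds $1/((l+1)\delta)$. The corresponding Gaussian is within $\sqrt{(l+1)\delta}$ of the span of the other $l$ Gaussians. By maximality, so is $g_h(\cdot,y)$ for every $y\in Y$. Let $V$ be the orthogonal complement of this span.

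2. Given $l+1$ points $y_i\in Y$, choose a unit vector $c$ such that $u=\sum c_ig_h(\cdot,y_i)\in V$. Then $\|u\|^2=\sum c_iu(y_i)\le\sqrt{l+1}\,\sigma\|u\|$. Hence $c^TGc=\|u\|^2<\delta$. □

We will also use a trivial case of Eq. 1.2. If $r'\ge cr$ for a fixed $c>0$ and $\theta$ is small, then $(r'/h)^a\ge(r/h)^b$. In this case Eq. 1.2 follows from Definition 1.1.

### 3.2 Necessity of the rank condition

**Proposition 3.3.** *Statement (ii) implies the lifting property.*

*Proof.* We first obtain the exponent $1/3$ in place of $1-\eta$. Let $M=3n+1$, let $u$ be as in Definition 3.1, and let $f=u|_E$. Truncating $u$ at the levels $\pm\tau$ shows that $\|f\|_{1/2,\infty,E}\le C(\tau/h)^{1/2}$. Also, $\|f\|_{M-1/2,\infty,E}\le Ch^{1/2-M}$.

By (ii), one extension $F$ satisfies both bounds. The first gives $|F|\le C\tau^{1/2}$ on each ball $B(x,h)$ with $x\in E$. On such a ball, the interpolation inequality between the supremum norm and the $C^{M-1/2}$ norm gives

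$$h^{|\gamma|}|\partial^\gamma F|\le C\tau^{\frac12\left(1-\frac{|\gamma|}{M-1/2}\right)}\le C\tau^{1/3},\qquad|\gamma|\le n.$$

Take $v=\chi F$, where $\chi=1$ on $E$, $\chi$ is supported within distance $h$ of $E$, and $\|\chi\|_{C^n_h}\le C$.

Now suppose that an exponent $e<1$ is available for all $n$. Lift $u$ to $v_1$ with $\|v_1\|_{C^{3n+1}_h}\le C\tau^e$, and apply the preceding argument to $v_1/(C\tau^e)$. This gives the exponent $e+(1-e)/3$. Repetition brings the exponent arbitrarily close to $1$. □

**Proposition 3.4.** *The lifting property implies statement (i).*

*Proof.* Translate and dilate so that $x=0$ and $h=1$. The lifting property remains available at all scales up to $1$. We may assume that $r'\le r/2$.

Let $l=N_b(0,r,1)$. By Eq. 3.2 and Lemma 3.2, $l$ is bounded in terms of $b$ and $d$ when $r$ is small. Hence there is a subspace $V$ of codimension at most $l$ on which $\sup_{E\cap B(0,r)}|u|\le Cr^{b/2}\|u\|$.

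Suppose that $N_a(0,r',1)>l$. Then there are $l+1$ points $y_i\in E\cap B(0,r')$ and a unit vector $c$ such that

$$u_0=\sum c_ig_1(\cdot,y_i)\in V,\qquad\|u_0\|\ge (r')^{a/2}.$$

Put $u=u_0/\|u_0\|$ and $n=\lceil a/2\rceil$, and fix $\beta\in(a/2,b/2)$. Multiply $u$ by a smooth cutoff at scale $r$ that equals $1$ on $B(0,r/2)$ and is supported in $B(0,r)$. Lifting this product at scale $r$ gives $v$ with $v=u$ on $E\cap B(0,r/2)$ and $\|v\|_{C^n_r}\le Cr^\beta$.

Let $Q$ be the Taylor polynomial of degree $n-1$ of $e^{|y|^2}v$ at $0$, and let $w=Qe^{-|y|^2}$. Since $n-1<a/2\le n$,

$$\|w\|\le Cr^{\beta-a/2},\qquad\sup_{E\cap B(0,r')}|u-w|\le Cr^\beta(r'/r)^n\le Cr^{\beta-a/2}(r')^{a/2}.$$

For small $r$ we have $\|w\|\le\frac12$, and therefore

$$\tfrac12(r')^{a/2}\le\langle u_0,u-w\rangle=\sum c_i(u-w)(y_i)\le Cr^{\beta-a/2}(r')^{a/2}.$$

This is impossible if $r\le\theta$ and $\theta$ is small. □

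### 3.3 Sufficiency of the rank condition

The rank condition only compares dimensions. It does not say that the functions that are small on one ball are close to those that are small on another. The next lemma extracts such a statement. Its proof finds two scales at which the approximate polynomial relations of the data have the same leading monomials.

**Lemma 3.5.** *Assume (i). Let $\eta\in(0,1)$ and let $M\ge5/\eta$ be an integer. There is $\tau_0>0$ with the following property. Let $E\in\mathcal E$, $x\in E$, $h\le1$, $\tau\le\tau_0$ and $\rho=\tau^\eta h$. If $\|u\|_{C^M_h}\le2$ and $|u|\le\tau$ on $E$, then there is a polynomial $W$ such that*

$$|u-W|\le\tau^2\ \text{ on }E\cap B(x,\rho),\qquad\rho^{|\gamma|}|\partial^\gamma W|\le\tau^{1-\eta}\ \text{ on }B(x,\rho)\text{ for }|\gamma|\le M.$$

*Proof.* Otherwise there is a sequence of counterexamples $E_\nu,x_\nu,h_\nu,u_\nu,\tau_\nu$ with $\tau_\nu\to0$. Translate and dilate so that $x_\nu=0$ and $h_\nu=1$. Eq. 1.2 still holds for all widths up to $1$.

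Fix a nonprincipal ultrafilter on the indices. "For most $\nu$" will mean for all $\nu$ in some member of this ultrafilter. The *order* of a sequence $c_\nu$ is the limit of $\ln|c_\nu|/\ln\tau_\nu$ along the ultrafilter, in $[-\infty,\infty]$. From now on we omit the index $\nu$. Constants may depend on the sequence, but not on $\nu$. Write $[P]_r\triangleq\sup_{E\cap B(0,r)}|P|$.

*Step 1: two scales with the same relations.* Order the monomials by degree, and lexicographically within each degree. For $t\in(\eta/2,\eta)$ put $r=\tau^t$. Let $\Gamma_t$ be the set of all $\gamma$ for which there is a sequence of polynomials

$$P_\gamma=(y/r)^\gamma+\text{a combination of earlier monomials}$$

such that $|P_\gamma|_r$ has order $0$ and $[P_\gamma]_r$ has positive order.

Multiplication by $y_i/r$ shows that $\Gamma_t+\mathbb N_0^d\subset\Gamma_t$. By Dickson's lemma, a set with this property is generated by finitely many elements, so there are only countably many such sets. There are uncountably many values of $t$. Hence we can choose $t<t'$ with $\Gamma_t=\Gamma_{t'}=\Gamma$.

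Put $r=\tau^t$ and $r'=\tau^{t'}$. Let $\mathcal S_j$ be the span of the monomials $y^\gamma$ with $\gamma\notin\Gamma$ and $|\gamma|\le j$, and let $l_j=\dim\mathcal S_j$. Fix integers

$$j_0\ge1+\frac1{t'-t},\qquad j_1\ge j_0+\frac6{t'-t}.$$

We claim that

$$\kappa\triangleq\min\{[W]_{r'}:W\in\mathcal S_{j_1},\ |W|_{r'}=1\}\quad\text{has order }0.\tag{3.3}$$

The sequence $\kappa$ is bounded. Suppose that its order is positive, and expand a minimizer in the monomials $(y/r')^\gamma$. All coefficients have nonnegative order, and at least one has order $0$. Delete the terms whose coefficients have positive order, and divide by the coefficient of the last remaining monomial. The result shows that this monomial belongs to $\Gamma_{t'}$, which is a contradiction.

*Step 2: the rank at the larger scale.* Let $P=\sum b_\gamma P_\gamma$, where the sum is over $\gamma\in\Gamma$ with $|\gamma|\le j_1$, and the $P_\gamma$ are those of scale $r$. The coefficients of $(y/r)^\gamma$, $\gamma\in\Gamma$, in $P$ are obtained from the $b_\gamma$ by a unitriangular matrix. Its entries have nonnegative order, and hence so do the entries of its inverse. Therefore there is $e>0$ such that, for most $\nu$,

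$$[P]_r\le\tau^e|P|_r\quad\text{for all such }P.$$

Choose $0<\sigma<\min\{t,e/(j_1+1)\}$, and put

$$h=\tau^{t-\sigma}\le1,\qquad\vartheta=r'/h\le\tau^{t'-t}.$$

For $j\le j_1$, let $V_j\subset\mathcal H_h$ consist of the functions whose part of degree at most $j$ in the basis 3.1 is $Pe^{-|y|^2/h^2}$, with $P$ in the span of $\{P_\gamma:\gamma\in\Gamma,\ |\gamma|\le j\}$. Its codimension is $l_j$. By Eq. 3.2, its unit ball is bounded on $E\cap B(0,r)$ by

$$C\tau^e+C(r/h)^{j+1}\le C(r/h)^{j+1}.$$

Since $r/h=\tau^\sigma\to0$, Lemma 3.2 gives $N_{2j+3/2}(0,r,h)\le l_j$ for most $\nu$. The rank condition then gives $N_{2j+1}(0,r',h)\le l_j$.

Apply Lemma 3.2 again. Every space of polynomials of degree at most $\max\{M,j_1\}$, whose dimension exceeds $l_j$, contains some $P\ne0$ with

$$[P]_{r'}\le C\vartheta^{j+1/2}|P|_h.\tag{3.4}$$

*Step 3: successive corrections.* By Eq. 3.3, $C\vartheta^{1/2}\le\kappa/2$ for most $\nu$. Every $W\in\mathcal S_j$ satisfies

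$$[W]_{r'}\ge\kappa|W|_{r'}\ge\kappa\vartheta^j|W|_h,$$

so no nonzero element of $\mathcal S_j$ satisfies Eq. 3.4. It follows that for each polynomial $U$ of degree at most $\max\{M,j_1\}$ there is $W\in\mathcal S_j$ with

$$[U-W]_{r'}\le C\vartheta^{j+1/2}\big(|U|_h+|W|_h\big).\tag{3.5}$$

Indeed, take $W=U$ if $U\in\mathcal S_j$, and otherwise apply Eq. 3.4 to $\mathcal S_j+\mathbb RU$.

Put $A_j(U)\triangleq[U]_{r'}+\vartheta^{j-1/2}|U|_h$. Eq. 3.5 gives

$$\kappa|W|_{r'}\le[W]_{r'}\le CA_j(U)+C\vartheta^{1/2}|W|_{r'}.$$

The last term is absorbed by the left-hand side. Using Eq. 3.5 once more, we get for most $\nu$

$$|W|_{r'}\le\frac C\kappa A_j(U),\qquad A_{j+1}(U-W)\le C\Big(\vartheta+\frac{\vartheta^{1/2}}\kappa\Big)A_j(U)\le\vartheta^{1/3}A_j(U).\tag{3.6}$$

Start with the Taylor polynomial $U$ of $u$ of degree $M-1$. On $B(0,r')$ we have $|u-U|\le C\tau^{5/2}$. Also $|U|_h\le C$, so $A_{j_0}(U)\le C\tau$.

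Apply Eq. 3.6 for $j=j_0,\dots,j_1-1$, each time to the remaining polynomial. Let $W$ be the sum of the corrections. Since $\vartheta^{(j_1-j_0)/3}\le\tau^2$,

$$[U-W]_{r'}\le C\tau^3,\qquad|W|_{r'}\le C\tau/\kappa.$$

The degree of $W$ is bounded, $\kappa$ has order $0$, and $\rho=\tau^\eta\le r'$. Hence $W$ has both required properties for most $\nu$. This contradicts the choice of the sequence. □

**Proposition 3.6.** *Statement (i) implies the lifting property.*

*Proof.* Given $n$ and $\eta$, we use Lemma 3.5 with $\eta_1=\eta/(2n+1)$ and $M\ge\max\{n,5/\eta_1\}$. We may assume that $\tau$ is small, since otherwise $v=u$ suffices.

Let $\rho=\tau^{\eta_1}h$, and let $\{x_k\}$ be a maximal $\rho/2$-separated subset of $E$. Take smooth functions $\varphi_k\ge0$, supported in $B(x_k,\rho)$, with $\sum\varphi_k=1$ on $E$ and $\|\varphi_k\|_{C^M_\rho}\le C$. Let $W_k$ be the polynomials from the lemma. The balls have bounded overlap, so $v_0=\sum\varphi_kW_k$ satisfies

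$$\|v_0\|_{C^M_\rho}\le C\tau^{1-\eta_1},\qquad|u-v_0|\le\tau^2\ \text{ on }E.$$

Repeat this construction for $u_i=u-v_0-\dots-v_{i-1}$, with $\tau_i=\tau^{2^i}$, $h_0=h$ and $h_{i+1}=\tau_i^{\eta_1}h_i$. This is allowed because

$$\|u_i\|_{C^M_{h_i}}\le1+C\sum_j\tau_j^{1-\eta_1}\le2.$$

Since $h/h_{i+1}\le\tau_i^{-2\eta_1}$, we have $\|v_i\|_{C^n_h}\le C\tau_i^{1-\eta}$. Therefore $v=\sum v_i$ equals $u$ on $E$ and satisfies $\|v\|_{C^n_h}\le C\tau^{1-\eta}$. □

## 4 Multiscale sampling and universal extension

Throughout this section $\delta$ is small, $\tau\triangleq\sqrt\delta$ and $L\triangleq\ln(1/\delta)$. The symbol $L^C$ denotes a fixed power of $L$, which also absorbs multiplicative constants.

### 4.1 Phase 1: Sampling at one scale

For a finite set $X\subset E$, let $G_X$ be its kernel matrix. The cardinal functions of $X$ are

$$\ell_y\triangleq\sum_{y'\in X}(G_X^{-1})_{yy'}\,g_h(\cdot,y'),\qquad y\in X.$$

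Let $\operatorname{var}_X(x)$ be the squared distance in $\mathcal H_h$ from $g_h(\cdot,x)$ to the span of the Gaussians centered in $X$. This is the variance of Gaussian process regression at $x$.

---

**Algorithm 1: Single-scale sampling**

**Input:** A compact set $E$, a width $h$ and a precision $\delta$.

**Output:** A finite sample $X\subset E$.

Start with $X=\emptyset$. Repeatedly apply the first applicable rule, and stop when none applies.

1. If $\operatorname{var}_{X\setminus\{y\}}(y)<\delta/2$ for some $y\in X$, remove $y$.
2. If $\operatorname{var}_X(x)>\delta$ for some $x\in E$, add $x$.
3. If $|\ell_y(x)|>2$ for some $y\in X$ and $x\in E$, replace $y$ by $x$.

---

The output gives an interpolative decomposition of the kernel on $E$. Indeed, $g_h(x,x')$ differs from $\sum_yg_h(x,y)\ell_y(x')$ by at most $\delta$, and the coefficients $\ell_y(x')$ are bounded by $2$. The next two lemmas require no assumption on $E$.

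**Lemma 4.1.** *If Rule 1 does not apply to $X$, then each ball of radius $h$ contains at most $CL^d$ points of $X$. Moreover, Algorithm 1 terminates.*

*Proof.* Let $h=1$, $Y=X\cap B(0,1)$ and $l=\#Y$. Since $(G_Y^{-1})_{yy}=1/\operatorname{var}_{Y\setminus\{y\}}(y)\le2/\delta$, we have $\operatorname{tr}G_Y^{-1}\le2l/\delta$.

Split the basis 3.1 at degree $j=\lceil L\rceil$. This writes $G_Y$ as a sum of two positive semidefinite matrices. The first has rank at most $D=\binom{j+d}d$. The second has trace at most $l\,2^{j+1}/(j+1)!\le l\delta/8$.

Every unit vector satisfies $1\le(c^TG_Yc)^{1/2}(c^TG_Y^{-1}c)^{1/2}$. Sum this inequality over an orthonormal basis of the null space of the first matrix. The Cauchy–Schwarz inequality gives $l-D\le l/2$, so $l\le2D$.

Each rule multiplies $(\sqrt2/\delta)^{\#X}\det G_X$ by at least $\sqrt2$. For Rule 3 this follows from

$$\operatorname{var}_{X\setminus\{y\}}(x)\ge\ell_y(x)^2\operatorname{var}_{X\setminus\{y\}}(y).$$

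Points are added only when Rule 1 does not apply, so $\#X$ remains bounded. Since $\det G_X\le1$, the algorithm terminates. □

The condition number of $G_X$ can be as large as about $1/\delta$. Nevertheless, the cardinal functions decay over a distance that is only a power of $L$ times the width.

**Lemma 4.2.** *For the output of Algorithm 1 and every $y\in X$,*

$$h^{|\gamma|}|\partial^\gamma\ell_y(x)|\le C_\gamma\delta^{-2}e^{-|x-y|/(2h\sqrt L)},\qquad x\in\mathbb R^d,\tag{4.1}$$

$$|\ell_y(x)|\le6e^{-|x-y|/(hL^2)},\qquad x\in E.\tag{4.2}$$

*Proof.* Let $h=1$ and $G=G_X$, and let $\lambda>0$ be the smallest eigenvalue of $G$. For $\zeta\in\mathbb R^d\setminus\{0\}$ define $G^\zeta_{yy'}=e^{\zeta\cdot(y-y')}G_{yy'}$. For a real vector $c$, put $\hat c(\xi)=\sum c_ye^{i\xi\cdot y}$. Completing the square and taking the Fourier transform, we get

$$c^TG^\zeta c=e^{|\zeta|^2/4}(4\pi)^{-d/2}\int\cos(\zeta\cdot\xi/2)\,|\hat c(\xi)|^2e^{-|\xi|^2/4}\,d\xi.$$

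By considering $|\zeta||\xi|\le2$ and $|\zeta||\xi|>2$ separately, we see that

$$\cos(\zeta\cdot\xi/2)\ge\tfrac12-2e^{-1/(2|\zeta|^2)}e^{|\xi|^2/8}.$$

The factor $e^{|\xi|^2/8}$ produces the matrix $2^{d/2}(e^{-2|y-y'|^2})$, whose norm is at most $CL^d$ by Lemma 4.1. Hence, for some $C_1\ge1$,

$$e^{-|\zeta|^2/4}\,c^TG^\zeta c\ge\big(\lambda/2-C_1L^de^{-1/(2|\zeta|^2)}\big)|c|^2.$$

Put $\Lambda=\ln(4C_1L^d/\lambda)$ and take $|\zeta|=(2\Lambda)^{-1/2}$. Then $\|(G^\zeta)^{-1}\|\le4/\lambda$. The entries of this inverse are $e^{\zeta\cdot(y-y')}(G^{-1})_{yy'}$, and the direction of $\zeta$ is arbitrary. In addition, $G^{-1}$ is positive definite with diagonal at most $2/\delta$. Thus

$$|(G^{-1})_{yy'}|\le\min\big\{2/\delta,\ (4/\lambda)e^{-|y-y'|/\sqrt{2\Lambda}}\big\}.$$

Sum a row, using the first bound for $|y-y'|\le\Lambda^2$ and the second elsewhere. Lemma 4.1 gives $1/\lambda\le CL^d\Lambda^{2d}/\delta$, that is, $e^\Lambda\le CL^{2d}\Lambda^{2d}e^L$. Therefore $\Lambda\le3L/2$ for small $\delta$, and

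$$|(G^{-1})_{yy'}|\le\delta^{-3/2}e^{-|y-y'|/(2\sqrt L)}.$$

Substitution in the definition of $\ell_y$ gives Eq. 4.1. Eq. 4.2 follows from $|\ell_y(x)|\le2$ when $|x-y|\le L^2$, and from Eq. 4.1 otherwise. □

### 4.2 Phase 2: Extension at one scale

Let $X$ be the output of Algorithm 1. We fit a function $f$ on $E$ by a combination $\Pi f$ of the Gaussians centered in $X$, in one of two ways.

1. *Interpolation:* $\Pi f=If\triangleq\sum_yf(y)\ell_y$.
2. *Least squares:* $\Pi f$ is the orthogonal projection of $f$ in $L^2(\mu)$. Here $\mu$ is a finite measure on $E$ with $0<\mu(B(x,2r))\le2^k\mu(B(x,r))$ for all $x\in E$ and $r>0$, and $k$ is fixed.

For the counting measure on a finite set, the second choice is the single-scale extension of [3]. In both cases $\Pi f$ is defined on all of $\mathbb R^d$.

To treat all $p$ together, we use the weights

$$\omega(x)=\omega_{z,h}(x)\triangleq(1+|x-z|/h)^{-d-1},\qquad z\in\mathbb R^d.$$

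They satisfy $\omega(x)\le(1+|x-y|/h)^{d+1}\omega(y)$. Put

$$\|u\|_{E,\omega}\triangleq\sup_E\omega|u|,\qquad|u|_{n,h,\omega}\triangleq h^n\max_{|\gamma|=n}\sup_{\mathbb R^d}\omega|\partial^\gamma u|,\qquad\|u\|_{C^n_h,\omega}\triangleq\max_{j\le n}|u|_{j,h,\omega}.$$

All estimates below are uniform in $z$.

The lifting property carries over to these norms. To see this, take a smooth partition of unity $\varphi_i$ at scale $h$ around lattice points $z_i$. Lift a small fixed multiple of $\omega(z_i)\varphi_iu$ for each $i$ whose support meets $E$. Multiply each lift by a cutoff at scale $h$ that equals $1$ on the support of $\varphi_i$, undo the normalization, and add the results.

**Lemma 4.3.** *For every bounded $f$ on $E$ and every $M$,*

$$\|If\|_{E,\omega}\le L^C\|f\|_{E,\omega},\qquad\|If\|_{C^M_h,\omega}\le C_M\delta^{-3}\|f\|_{E,\omega}.\tag{4.3}$$

*If $v$ is bounded and its spectrum lies in $B(0,2/h)$, then*

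$$\|v-Iv\|_{E,\omega}\le L^C\tau\,|v|_{0,h,\omega}.\tag{4.4}$$

*Proof.* Eq. 4.3 follows by summing Eqs. 4.2 and 4.1 with the help of Lemma 4.1.

For Eq. 4.4, let $h=1$ and $|v|_{0,1,\omega}=1$. Since $v=S_{1/2}v$, the Paley–Wiener estimate for $\psi$ gives $|v(x+iy)|\le Ce^{C|y|}/\omega(x)$. Put $v_w=v\,g_1(\cdot,w)$. Shifting the contour of the Fourier integral by $-i\xi/2$ gives

$$|\hat v_w(\xi)|\le Ce^{C|\xi|-|\xi|^2/4}/\omega(w).$$

Hence $\|v_w\|\le C/\omega(w)$ in $\mathcal H_1$.

For $x\in E$, the error $|v_w-Iv_w|(x)$ is at most $\operatorname{var}_X(x)^{1/2}\|v_w\|\le\tau\|v_w\|$. It can also be estimated term by term with Eq. 4.2. Together these give

$$\omega(x)|v_w-Iv_w|(x)\le(1+|x-w|)^{d+1}\min\{C\tau,\ L^Ce^{-|x-w|/L^2}\}.$$

Since $v=\pi^{-d/2}\int v_w\,dw$, it remains to integrate in $w$. Use the first bound for $|x-w|\le L^4$ and the second elsewhere. □

**Lemma 4.4.** *Assume the lifting property. If $h\le1$ and $\delta$ is small, then both choices of $\Pi$ satisfy*

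$$\|\Pi f\|_{E,\omega}\le\tau^{-1/8}\|f\|_{E,\omega}.$$

*Proof.* For interpolation this follows from Eq. 4.3. For least squares, dilate so that $h=1$ and put $\mu_y=\mu(B(y,1))$. Doubling gives $\mu(B(y,t))\le C(1+t)^k\mu_y$, and hence $\mu_{y'}\le C(1+|y-y'|)^k\mu_y$.

Fix a small $\eta>0$. Apply the lifting property with $n=1$ to a fixed multiple of $\delta^2\ell_y$. By Lemma 4.2, this shows that the Lipschitz constant of $\ell_y$ on $E$ is at most $C\delta^{-2\eta}$. Let $\rho=\delta^{4\eta}$. For $x\in E\cap B(y,\rho)$, the geometric mean of this bound and Eq. 4.2 gives

$$|\ell_{y'}(x)-\ell_{y'}(y)|\le Q_{yy'}\triangleq C\delta^\eta e^{-|y-y'|/(2L^2)}.$$

Use the norm $\|c\|_\mu^2=\sum\mu_yc_y^2$. By the Schur test, $Q$ has operator norm at most $\delta^\eta L^C\le\frac12$.

Let $u=\sum c_y\ell_y$, and let $b_y$ be the minimum of $|u|$ on $E\cap B(y,\rho)$. Then $|c|\le b+Q|c|$ entrywise, so $\|c\|_\mu\le2\|b\|_\mu$. The balls $B(y,\rho)$ overlap at most $CL^d$ times. Therefore

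$$\|u\|^2_{L^2(\mu)}\ge L^{-C}\rho^k\|c\|_\mu^2\ge\sigma\|c\|_\mu^2,\qquad\sigma\triangleq\delta^{(4k+1)\eta}.$$

Thus the eigenvalues of the matrix $A_{yy'}=(\mu_y\mu_{y'})^{-1/2}\int\ell_y\ell_{y'}\,d\mu$ are at least $\sigma$. By Eq. 4.2 and the Cauchy–Schwarz inequality, $|A_{yy'}|\le L^Ce^{-|y-y'|/(2L^2)}$. Conjugation by $e^{\zeta\cdot y}$ with $|\zeta|=\sigma^2$ changes $A$ by at most $\sigma^2L^C\le\sigma/2$ in norm. Hence

$$|(A^{-1})_{yy'}|\le(2/\sigma)e^{-\sigma^2|y-y'|}.$$

Finally,

$$\Pi f=\sum_{y,y'}\ell_y\,(\mu_y\mu_{y'})^{-1/2}(A^{-1})_{yy'}\int f\ell_{y'}\,d\mu,\qquad\Big|\int f\ell_{y'}\,d\mu\Big|\le\frac{L^C\mu_{y'}}{\omega(y')}\|f\|_{E,\omega}.$$

Summation gives $\|\Pi f\|_{E,\omega}\le L^C\sigma^{-C'}\|f\|_{E,\omega}$, where $C'$ depends only on $d$ and $k$. Choose $\eta$ such that $C'(4k+1)\eta<1/16$. □

Eq. 4.4 leaves an error of relative size about $\tau$ at every scale, however smooth the function is. The lifting property shows that this error is the trace of a small *smooth* function. This is why the next scale can remove it.

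**Proposition 4.5.** *Assume the lifting property, and fix $n\ge1$. For all small $\delta$ and all $h\le1$ the following holds. Let $\Phi$ have bounded continuous derivatives up to order $n$, and put*

$$K(\Phi)\triangleq\tau|\Phi|_{0,h,\omega}+|\Phi|_{n,h,\omega}.$$

*Then there is $\Phi'$ of the same class such that $\Phi'=\Phi-\Pi\Phi$ on $E$ and $\|\Phi'\|_{C^n_h,\omega}\le\tau^{-1/4}K(\Phi)$.*

*Proof.* Normalize so that $K(\Phi)=1$, and let $v=S_h\Phi$. Taylor's formula and the vanishing moments of $\psi$ give $\|\Phi-v\|_{C^n_h,\omega}\le C$. Also, $\|v\|_{C^M_h,\omega}\le C_M/\tau$ for every $M$.

Let $u=v-\Pi\Phi$. Since $\Pi I=I$,

$$u=(v-Iv)-\Pi(v-Iv)-\Pi(\Phi-v).$$

Lemmas 4.3 and 4.4 give $\|u\|_{E,\omega}\le L^C\tau^{-1/8}\le\tau^{-1/7}$.

Let $M$ correspond to $n$ and $\eta=1/100$ in Definition 3.1. Since $\Pi\Phi=I\Pi\Phi$, the same lemmas give $\|u\|_{C^M_h,\omega}\le C_M\tau^{-7-1/8}\le\tau^{-8}$. Lift $\tau^8u$ and undo the normalization. We obtain $\tilde u=u$ on $E$ with

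$$\|\tilde u\|_{C^n_h,\omega}\le C\tau^{-1/7-8/100}.$$

Since $1/7+8/100<1/4$, the function $\Phi'=\Phi-v+\tilde u$ has the required properties for small $\delta$. □

### 4.3 The multiscale scheme

---

**Algorithm 2: Multiscale sampling and extension**

**Input:** A compact set $E$, a continuous function $f$ on $E$, an integer $m\ge1$ and a precision $\delta$.

**Output:** A function $F$ on $\mathbb R^d$.

1. Set $r_0=f$.
2. For $s=0,1,\dots$, apply Algorithm 1 with the width $h_s=\delta^{s/(4m)}$. Let $X_s$ be the sample and $\Pi_s$ the corresponding fit. Set $f^{(s)}=\Pi_sr_s$ and $r_{s+1}=r_s-f^{(s)}|_E$.
3. Return $F=\sum_sf^{(s)}$.

---

We measure the residuals by

$$r_s^*(z)\triangleq\sup_{x\in E}|r_s(x)|\,(1+|x-z|/h_s)^{-d-1}.$$

**Theorem 4.6.** *Assume the lifting property and fix $m$. There is $\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and either choice of the fit. If $(\alpha,p)$ is admissible, $\alpha\le m$ and $\|f\|_{\alpha,p,E}<\infty$, then the series for $F$ converges uniformly, $F|_E=f$, and*

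$$\|F\|_{\alpha,p}\le C\big\|(h_s^{-\alpha}\|r_s^*\|_{L^p})_{s\ge0}\big\|_{\ell^p}\le C'\|f\|_{\alpha,p,E}.\tag{4.5}$$

*The constants may depend on $m$ and $\delta$. They are uniform in $E\in\mathcal E$, and uniform in $(\alpha,p)$ as long as $\alpha-d/p$ stays away from $0$. For least squares, the constants and $\delta_0$ also depend on $k$.*

*Proof.* We start with the second inequality. Let $H\in B^\alpha_p$ be any extension of $f$, and put $H_s=H-S_{h_s}H$. Fix $z$, write $\omega_s=\omega_{z,h_s}$, and put

$$e_s(z)=\sup\omega_s|H_s|\quad(s\ge0),\qquad e_{-1}(z)=\sup\omega_0|H|.$$

Let $K_s$ be the functional of Proposition 4.5 for $n=2m$, $h=h_s$ and $\omega=\omega_s$.

We construct functions $\Phi_s$ such that $r_s=H_s+\Phi_s$ on $E$. Take $\Phi_0=S_1H$, so that $K_0(\Phi_0)\le Ce_{-1}$. Given $\Phi_s$, let $\Phi_s'$ be provided by Proposition 4.5. We may assume that $h_{s+1}\le h_s/2$, and then $H_s-H_{s+1}=S_{h_{s+1}}H_s$. Therefore we can take

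$$\Phi_{s+1}=\Phi_s'+S_{h_{s+1}}H_s-\Pi_sH_s.$$

Since $\omega_{s+1}\le\omega_s$ and $(h_{s+1}/h_s)^n=\tau$, for small $\delta$ we have

$$K_{s+1}(\Phi_s')\le2\tau^{3/4}K_s(\Phi_s)\le qK_s(\Phi_s),\qquad q\triangleq\tfrac12\tau^{1/2}=\tfrac12(h_{s+1}/h_s)^m.$$

From here on, $C$ may depend on $\delta$. The other two terms of $\Phi_{s+1}$ contribute at most $Ce_s$, by Lemmas 4.3 and 4.4. Hence $K_{s+1}(\Phi_{s+1})\le qK_s(\Phi_s)+Ce_s$, and

$$r_s^*(z)\le e_s(z)+K_s(\Phi_s)/\tau\le C\sum_{i=-1}^sq^{s-i}e_i(z).\tag{4.6}$$

The functions $\Phi_s$ depend on $z$, but they do not appear in this final bound for $r_s^*$.

Next we estimate $\|e_s\|_{L^p}$. Suppose that $u$ has spectrum in $B(0,2^{j+1})$ and that $2^jh\ge\frac12$. Let $Q$ run over a grid of cubes of side $h$. Then

$$\big\|\sup\omega_{z,h}|u|\big\|_{L^p(dz)}\le Ch^{d/p}\big\|(\sup_Q|u|)_Q\big\|_{\ell^p}\le C(2^jh)^{d/p}\|u\|_{L^p}.$$

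The first step uses the integrability of the weight. The second is the Plancherel–Pólya inequality [22]. Apply this to the terms $\Delta_jH-S_{h_s}\Delta_jH$ of $H_s$, which vanish when $2^jh_s<\frac12$. We get

$$h_s^{-\alpha}\|e_s\|_{L^p}\le C\sum_{2^jh_s\ge1/2}(2^jh_s)^{d/p-\alpha}\,2^{j\alpha}\|\Delta_jH\|_{L^p}.$$

Since $\alpha>d/p$, the Schur test bounds the $\ell^p$ norm of the left-hand side by $C\|H\|_{\alpha,p}$. In the same way, $\|e_{-1}\|_{L^p}\le C\|H\|_{\alpha,p}$.

For $\alpha\le m$ and $0\le i\le s$ we have $q^{s-i}h_s^{-\alpha}\le2^{i-s}h_i^{-\alpha}$. Thus Eq. 4.6, followed by an infimum over $H$, proves the second inequality in Eq. 4.5.

We turn to the first inequality. Use Lemmas 4.3 and 4.4 with the weight centered at the evaluation point $z$. They give

$$h_s^{|\gamma|}|\partial^\gamma f^{(s)}(z)|\le Cr_s^*(z),\qquad|\gamma|\le m+1.$$

Consequently,

$$2^{j\alpha}\|\Delta_jf^{(s)}\|_{L^p}\le C\min\{(2^jh_s)^\alpha,(2^jh_s)^{\alpha-m-1}\}\,h_s^{-\alpha}\|r_s^*\|_{L^p},$$

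and the Schur test gives the first inequality.

Finally, $\sup_E|r_s|\le Ch_s^{-d/p}\|r_s^*\|_{L^p}$ decays geometrically. Hence the series converges uniformly and $F|_E=f$. □

**Remark 4.7.**

1. For $p=\infty$, Eq. 4.5 shows that $\|f\|_{\alpha,\infty,E}$ is comparable to $\sup_sh_s^{-\alpha}\sup_E|r_s|$. Thus one run of the scheme measures all the Hölder–Zygmund trace norms up to order $m$.
2. By Lemma 4.1, $\#X_s$ is at most $CL^d$ times the number of balls of radius $h_s$ needed to cover $E$.
3. If $E$ is finite, then $X_s=E$ for large $s$, and the scheme stops with an exact interpolant.

### 4.4 From bounded order to all orders

The constants in Theorem 4.6 depend on $m$, so we cannot simply let $m\to\infty$. Instead, we raise the order by corrections that are small at the lower orders.

**Proposition 4.8.** *The lifting property implies statement (iv).*

*Proof.* We use the following consequence of the Schur test. Suppose that $\|u_i\|_{\beta,p}\le a_i2^{i(\beta-\alpha)}$ for one value $\beta<\alpha$ and one value $\beta>\alpha$. Then

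$$\Big\|\sum_iu_i\Big\|_{\alpha,p}\le C\|a\|_{\ell^p}.\tag{4.7}$$

Say that a linear extension operator has *order $m$* if it is bounded for all admissible pairs with $\alpha<m+1$, uniformly in $E$ and locally uniformly in $(\alpha,1/p)$. Theorem 4.6 provides an operator $T_d$ of order $d$.

Suppose that $T=T_m$ has order $m\ge d$. Let $U$ be the operator of Theorem 4.6 with parameter $m+2$. For $d/p<\alpha<m+2$ and $f$ in the trace space, put

$$f_i=(\Delta_iUf)|_E,\qquad a_i=2^{i\alpha}\|\Delta_iUf\|_{L^p}.$$

Then $\|a\|_{\ell^p}\le C\|f\|_{\alpha,p,E}$, and $\|f_i\|_{\beta,p,E}\le Ca_i2^{i(\beta-\alpha)}$ for $d/p<\beta\le m+2$. In particular, $f=\sum f_i$ and $Tf=\sum Tf_i$, with convergence in the norms of order slightly above $d/p$.

For an integer $J$, define

$$v_i=S_{2^{-i-J}}Tf_i,\qquad w_i=Tf_i-v_i,\qquad T'f=\sum_i\big(v_i+U(w_i|_E)\big).$$

The $i$-th term equals $f_i$ on $E$.

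For $d/p<\beta\le m+2$ and $\beta_0=\min\{\beta,m+\frac12\}$,

$$\|v_i\|_{\beta,p}\le C2^{(i+J)(\beta-\beta_0)}\|Tf_i\|_{\beta_0,p}\le C_Ja_i2^{i(\beta-\alpha)}.$$

The same bound holds for $U(w_i|_E)$, because $w_i=f_i-v_i$ on $E$. By Eq. 4.7, $T'$ is an extension operator of order $m+1$.

For $d/p<\beta\le m+\frac14$ we also have

$$\|w_i\|_{\beta,p}\le C2^{-(i+J)(m+1/2-\beta)}\|Tf_i\|_{m+1/2,p}\le C2^{-J/4}a_i2^{i(\beta-\alpha)},$$

where $C$ does not depend on $J$. Now $Tf-T'f=\sum_i(w_i-U(w_i|_E))$. By Eq. 4.7, we can choose $J$ so large that $T-T'$ has norm at most $2^{-m}$ for all $p$ and all $\alpha\in[d/p+1/m,\,m]$. Set $T_{m+1}=T'$.

Every admissible pair lies in this range for all large $m$. Hence $T_m$ converges in each of the operator norms, uniformly in $E$. The limit is the required operator. □

*Proof of Theorem 1.2.* By Propositions 3.4 and 3.6, (i) is equivalent to the lifting property. This property implies (iii), for both fits, by Theorem 4.6. It implies (iv) by Proposition 4.8. Each of (iii) and (iv) implies (ii), and (ii) implies the lifting property by Proposition 3.3. □

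## 5 Examples

**Example 5.1 (Manifolds and their samples).** Let $\Sigma\subset\mathbb R^d$ be an embedded $C^\infty$ manifold of dimension $k$, and let $\pi_x$ be the orthogonal projection onto its tangent space at $x$. Call a compact set $Z\subset\Sigma$ *thick* if for every $j$ there is $c_j>0$ such that

$$\sup_{y\in Z\cap B(x,r)}|P(\pi_x(y-x))|\ge c_j|P|_r\tag{5.1}$$

for all $x\in Z$, $r\le1$, and polynomials $P$ of degree at most $j$ on the tangent space.

This holds if $Z\cap B(x,r)$ always has $k$-dimensional measure at least $cr^k$, since a normalized polynomial cannot be arbitrarily small on a fixed fraction of a ball. Compact manifolds and closures of bounded Lipschitz domains are therefore thick. For $k=d$, the thick sets are those that preserve Markov's inequality [15].

Fix $c>0$. Let $\mathcal E$ consist of $Z$ and of all finite sets $E\subset Z$ that are $\rho$-dense in $Z$ and $c\rho$-separated for some $\rho>0$. We verify Eq. 1.2. Put $j=\lfloor a/2\rfloor$ and $l=\binom{j+k}k$.

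Consider the functions in $\mathcal H_h$ whose derivatives along $\Sigma$ vanish at $x$ up to order $j$. They form a subspace of codimension at most $l$, and they are bounded by $C(r'/h)^{j+1}\|u\|$ on $Z\cap B(x,r')$. Lemma 3.2 gives $N_a(x,r',h)\le l$ for small $\theta$.

Suppose that $E=Z$, or that $r\ge C_j\rho$ with $C_j$ large. Then Eq. 5.1 holds for $E$, with a smaller constant. Indeed, apply it on $B(x,r/2)$ and move to a nearest point of $E$, which changes the value by at most $C(\rho/r)|P|_r$.

Every subspace of codimension less than $l$ contains a nonzero function $u(y)=P(\pi_x(y-x))g_h(y,x)$ with $\deg P\le j$. Its supremum on $E\cap B(x,r)$ is at least $c'(r/h)^j\|u\|$. Since $b>2j$, Lemma 3.2 gives $N_b(x,r,h)\ge l$.

In the remaining case $r<C_j\rho$. Either $r'<c\rho$, and then $N_a(x,r',h)=1$, or $r'\ge(c/C_j)r$, which is the trivial case of Eq. 1.2.

Thus Theorem 1.2 applies, with constants independent of the number of data points. By Remark 4.7, the sample at scale $s$ has $O(h_s^{-k})$ points, where $k$ is the intrinsic dimension.

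The out-of-sample error also has the expected order. Let $H\in B^\alpha_\infty$ with $0<\alpha\le m$, and let $F$ be the output of Algorithm 2 for $H|_E$, where $\rho$ is small. On a ball of radius $C_m\rho$ around $x\in E$, the restriction of $F-H$ to $\Sigma$ is within $C\rho^\alpha\|H\|_{\alpha,\infty}$ of a polynomial of degree at most $m$ in $\pi_x(y-x)$. Since $F-H$ vanishes on $E$, Eq. 5.1 for $E$ bounds this polynomial. Therefore

$$\sup_Z|F-H|\le C\rho^\alpha\|H\|_{\alpha,\infty}.$$

**Example 5.2 (Subsets of the line).** For $d=1$, the statements of Theorem 1.2 hold if and only if there is $c\in(0,1)$ such that, for all $E\in\mathcal E$, $x\in E$ and $R\le1$,

$$E\cap B(x,R)\subset B(x,cR)\quad\Longrightarrow\quad E\cap B(x,R)=\{x\}.\tag{5.2}$$

In words, isolated points are allowed, but isolated clusters are not.

Necessity holds in every dimension. Suppose that Eq. 5.2 fails for arbitrarily small $c$, and let $r'\in(0,cR]$ be the largest distance from $x$ to a point of $E\cap B(x,R)$. Take $a=3$, $b=4$, $h=R$ and $r=\theta R$. Functions that vanish at $x$ are bounded by $C(r'/h)\|u\|$ on the cluster, so $N_4(x,r,h)=1$ for small $c$. On the other hand, two points at distance $r'$ give the smallest eigenvalue $1-e^{-(r'/h)^2}\ge(r'/h)^3$. Hence $N_3(x,r',h)\ge2$, contrary to Eq. 1.2.

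For sufficiency we may assume that $r'\le r/2$. Put $j=\lfloor a/2\rfloor$. By Eq. 3.2 and Lemma 3.2,

$$N_a(x,r',h)\le l\triangleq\min\{j+1,\ \#(E\cap B(x,r/2))\}.$$

We claim that $E\cap B(x,r)$ contains $l$ points that are $c'r$-separated, where $c'=(c/2)^{j+2}$. This is clear if $E\cap B(x,r/2)$ is itself $c'r$-separated. Otherwise, one of its points $y$ has a neighbor within $c'r$. By Eq. 5.2, $E$ then meets each of the annuli

$$cR_i<|\cdot-y|\le R_i,\qquad R_i=(c/2)^ir/2,\quad 0\le i\le j.$$

This provides the required points. Lagrange interpolation at these points gives Eq. 5.1 on this ball for degree $l-1$. As in Example 5.1, $N_b(x,r,h)\ge l$.

**Example 5.3 (Cusps).** Let $E$ be the closure of its interior, and assume Eq. 1.2. At an interior point, $N_3(x,r',h)\ge d+1$ for small $r'$. Hence $N_{7/2}(x,\theta h,h)\ge d+1$ for a small fixed $\theta$.

Suppose that $E\cap B(x,\theta h)$ lies within distance $\sigma h$ of a hyperplane through $x$. Consider the functions that vanish at $x$ together with their first derivatives along this hyperplane. They form a subspace of codimension $d$, and they are bounded on $E\cap B(x,\theta h)$ by $C(\sigma+\theta^2)\|u\|$. Lemma 3.2 forces $\sigma\ge c\theta^{7/4}$.

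Thus $E$ is uniformly far from hyperplanes, which rules out outward cusps. For closures of open sets, the rank condition therefore leads back to the geometric condition that was found for jets in [11].

## Conclusions

The local numerical rank of the Gaussian kernel decides whether values on a compact set can be extended without knowledge of their smoothness. When they can, coarse-to-fine sampling and residual fitting achieve this up to any prescribed order, provided that the precision is small and the scale ratio is matched to it.

Three questions remain open.

1. Is Theorem 4.6 true with the ratio $\epsilon_{s+1}/\epsilon_s=1/2$?
2. Can the compactness argument of Lemma 3.5 be replaced by an effective estimate?
3. Does the rank condition also give one operator for the classical spaces $C^n$ of integer order?
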